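\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Sequential Unlearning\\ for Arbitrary Request Sizes, Privacy Levels and Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

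\begin{document}
\maketitle

\begin{abstract}
In sequential unlearning, each request deletes a group of records, names a privacy level,
and must be served with a fixed number $K$ of gradient steps. We determine, up to
logarithmic factors, the best excess risk that a first-order method can guarantee at each
release of each schedule of sizes and levels. The objective is smooth and strongly convex
with condition number $\kappa$, and the records act on $p$ of its coordinates. Only the
last $w\approx\sqrt\kappa/K$ requests matter. The optimal risk is proportional to
$V^2+pH^2$, where $V$ is their total size and $H$ is an $h$-index: the smallest $h$ such
that the requests whose ratio of size to level exceeds $h$ contain at most $h$ records.
An isolated request can thus be certified at $\eps=0$ for the price of $\eps=1$, and
protecting all coalitions of $k$ requests at level $\eps$ costs a factor
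$\min\{k/\eps,w\}$ in noise. One online algorithm attains this risk, and its whole state
is certified. The lower bound allows hidden state, access to the deleted records and any
reference distribution. It matches the upper bound when the dataset is polynomially large
and the model has at least $2p\sqrt\kappa$ coordinates. With only $p$ coordinates it is
weaker by a factor of at most $\sqrt\kappa$, and still shows that collusion has an
unavoidable price.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A deployed model may receive deletion requests for as long as it is in use.\emph{Certified} unlearning requires each updated model to be statistically close to a
reference that does not depend on the deleted records
\cite{ginart,guo,neel,sekhari}. Benarroch, Atif and Capp\'e~\cite{cosu} formulate a
sequential version in which request $r$ reveals its size $g_r$ and its privacy level
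$\eps_r$ only on arrival, and is served with a fixed budget of $K$ gradient steps. Their
reference is the \emph{counterfactual} run in which the group was absent from the start.
For smooth strongly convex objectives, their algorithm CoSU uses noise of order
$g_r/\eps_r$, and its risk stays bounded along the stream.

This formulation raises two questions. The first concerns calibration. With noise of
order $g_r/\eps_r$, one user who asks for a very strict level can ruin the model for
everyone. Is that unavoidable? The second concerns dependence. A counterfactual
certificate covers one request, and the attacks in~\cite{cosu} exceed the certified level
when related records are split over several requests. The remedy offered there requires
the owner to know which requests are related. What does it cost to protect coalitions
that the owner cannot identify, and how much does the counterfactual reference save over
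comparison with retraining? Both questions ask for the best possible pipeline, so both
require a lower bound against all algorithms.

We answer them with one formula. Let the losses be $M$-Lipschitz, and let the objective be
$m$-strongly convex with condition number $\kappa$. Let $I_r$ be the set of the last
$w\approx\sqrt\kappa/K$ requests. Up to logarithmic factors in the risk and in the budget,
the optimal excess risk at release $r$ is
\begin{equation}
\label{eq:law}
\frac{M^2}{m}\bigl(V_r^2+p\,H_r^2\bigr),
\qquad
V_r:=\sum_{s\in I_r}g_s,
\qquad
H_r:=\min\Bigl\{h\ge0:\sum_{s\in I_r:\ g_s>\eps_sh}g_s\le h\Bigr\}.
\end{equation}
The first term is the lag of an optimizer with a limited budget. The second is the cost
of certification, and $H_r$ is the optimal noise scale. It can be smaller than
$g_r/\eps_r$ by an arbitrary factor. For identical requests,~\eqref{eq:law} also shows
that noise must grow linearly with the size of the coalitions to be protected, until it
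reaches the level required by comparison with retraining.

The upper bound keeps a ladder of noisy training runs at geometrically increasing noise
scales. A request leaves alone the runs that already hide it. It is removed from the
others by rejection sampling, and the most accurate survivor is released. The lower bound
uses the fact that \emph{a failure to re-optimize is itself a leak}. We build an objective
with many blocks, in which a deletion moves the minimizer of one block to a place that
cannot be found within the budget. The release is then inaccurate in that block. To hide
which block the deleted records belonged to, it must be inaccurate in a constant fraction
of all blocks.

The two bounds match when the model has at least $2p\sqrt\kappa$ coordinates, of which the
records affect $p$. When the records may affect every coordinate, as in~\cite{cosu}, the
upper bound is unchanged, but the lower bound on the second term loses a factor
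$wK\le\sqrt\kappa$. We do not close this gap.

\section{Related Work}
\label{sec:related-work}

\paragraph{Sequential certified unlearning}
Descent-to-Delete~\cite{neel}, noisy fine-tuning \cite{chourasia,chien} and
CoSU~\cite{cosu} cover the remaining influence of the deleted records with Gaussian noise.
At a fixed number of steps, this noise diverges as the level tends to zero. Shang et
al.~\cite{shang} study how errors accumulate in second-order methods, and Kuang and
Xia~\cite{kuang} design Gaussian mechanisms that certify a whole transcript. Cianfarani
and Cohen~\cite{cianfarani} model individual and collective requesters. To our knowledge,
no earlier result characterizes the optimal risk as a function of the schedule of sizes
and levels, or of the coalition size.

\paragraph{Unlearning by rejection sampling}
Ullah et al.~\cite{ullah21} and Ullah and Arora~\cite{ullah23} store a noisy training
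trajectory, test it against each deletion, and retrain after a rejection. This gives exact
unlearning at a bounded \emph{expected} cost per request, at a noise scale fixed before
training. Our removal step adapts their idea. We make the survival probability essentially
independent of the deleted content, so that a rejected run can simply be dropped. We also
split the noise into a stored part and a discarded part, so that one run can remove some
groups and merely hide others. Rebuilding in the background is classical for dynamic data
structures~\cite{overmars}. Treating the strictest users separately is familiar from
personalized differential privacy (DP)~\cite{jorgensen}.

\paragraph{Lower bounds}
Huang and Canonne~\cite{huang} bound the deletion capacity of methods without side
information, and Regehr et al.~\cite{regehr} study the statistical cost of unlearning.
Van Waerebeke et al.~\cite{vw25,vw26} give complexity lower bounds for first-order methods
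that do not use the forget set, and show that using it can beat them. Our bound places no
restriction on memory or on the use of the forget set. Each block of our construction is a
smoothed maximum of randomly signed coordinates, as in the oracle lower bounds of
\cite{nemirovski,guzman,braun}. Comparing many datasets with one common dataset resembles
packing arguments in DP~\cite{hardt}. The new ingredient is a convex gate that places many
hard problems in the same coordinates and lets the deletion select one of them.

\section{Sequential Unlearning with Coalitions}
\label{sec:definition}

\subsection{Notation}

A dataset $D$ is a list of $n$ records, with $n$ public, and models are vectors
$\theta\in\R^{\bar p}$. For $A\subseteq D$, let
\[
f_A(\theta):=\sum_{d\in A}\ell(\theta,d)+\Omega(\theta).
\]
The term $\Omega$ is never deleted. It may be a regularizer, or may include a loss on
public data. A \emph{null} record has zero loss.

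\begin{assumption}[Objectives]
\label{ass:objective}
Each $\ell(\cdot,d)$ is convex, differentiable and $M$-Lipschitz, and depends only on the
first $p\le\bar p$ coordinates. Each $f_A$ is $m$-strongly convex and $L$-smooth, and
$\Omega$ is minimized at $0$. The constants are public, and $\kappa:=L/m$.
\end{assumption}

The case $\bar p=p$ is the setting of~\cite{cosu}. We write $X\simeq_{\eps,\delta}Y$ if
$\Pr(X\in E)\le e^\eps\Pr(Y\in E)+\delta$ for all measurable $E$, and the same holds with
$X$ and $Y$ exchanged.

\subsection{Sequential unlearning process}

Request $r$ deletes a group $G_r$ of $g_r\ge1$ records at a level $\eps_r\in[0,1]$. The
groups are disjoint, and $\delta\in(0,1)$ is common to all requests. The \emph{schedule}
$(g_r,\eps_r)_{r\ge1}$ is public. We write $D_r$ for the retained dataset, $f_r:=f_{D_r}$,
and $\theta_r^\star$ for the minimizer of $f_r$. After request $r$, the pipeline holds a
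state $\Sigma_r$ and releases a model $\theta_r$, with excess risk
\[
\mathcal E_r:=\E\bigl[f_r(\theta_r)-f_r(\theta_r^\star)\bigr].
\]

\begin{assumption}[Non-adaptive requests]
\label{ass:adaptive}
The groups and their levels do not depend on the randomness of the pipeline.
\end{assumption}

\begin{assumption}[First-order access]
\label{ass:oracle}
A \emph{step} evaluates, at one point, the values and gradients of $\Omega$ and of the
individual losses. The pipeline takes at most $T$ steps during training and at most $K$
steps per request. It may also evaluate the losses of records whose deletion has been
requested. It has no other access to the objective.
\end{assumption}

\subsection{Certificates for sets of requests}

\begin{definition}[Protection]
\label{def:protection}
A pipeline \emph{protects} a set $S\subseteq\{1,\dots,r\}$ at time $r$ and level
$(\eps,\delta)$ if, for all datasets and groups, $\theta_r\simeq_{\eps,\delta}\theta'$ for
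a reference $\theta'$ whose law does not depend on the content of $\bigcup_{s\in S}G_s$.
\end{definition}

Our lower bound uses only this requirement. The counterfactual pipelines of~\cite{cosu}
protect each singleton $\{s\}$ at all times $r\ge s$ (Propositions~1 and~2 there). The
\emph{cumulative-deletion} reference, which is retraining on $D_r$, protects
$\{1,\dots,r\}$.

Our upper bound certifies more. Let $\Sigma_r^{\langle S\rangle}$ be the state of the same
pipeline, with the same requests, when the records of $\bigcup_{s\in S}G_s$ are null from
the start. This is the joint counterfactual reference of~\cite{cosu}, applied to the
entire state. We compare $\Sigma_r$ with $\Sigma_r^{\langle S\rangle}$, so no uncertified
state is kept. As in~\cite{cosu}, releases made before a deletion are not covered.

\subsection{The index of a schedule}

Fix an integer $w\ge1$, let $I_r:=\{s\ge1:r-w<s\le r\}$, and define $V_r$ and $H_r$
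by~\eqref{eq:law}. We call $H_r$ the \emph{index}, by analogy with Hirsch's
$h$-index~\cite{hirsch}. The sum in its definition is nonincreasing and right-continuous
in $h$, so the minimum exists, and
\[
\max_{s\in I_r}g_s\ \le\ H_r\ \le\ \min\Bigl\{V_r,\ \max_{s\in I_r}g_s/\eps_s\Bigr\}.
\]
For $w$ identical requests, $H_r=g\min\{1/\eps,w\}$. If all requests are single records,
$j\ge1$ of those in $I_r$ ask for level $0$, and the others ask for level $1$, then $H_r=j$.

\section{The LaSU Algorithm}
\label{sec:method}

We call our scheme Ladder Sequential Unlearning (LaSU). With $C_0$ a large universal
constant, let
\[
\Lambda:=\lceil C_0\log(2n\kappa/\delta)\rceil,\qquad
\tau:=\kappa^{-1/2},\qquad
R:=\lceil\Lambda\sqrt\kappa\rceil .
\]
The set of \emph{scales} $\Hs=\{1,2,4,\dots\}$ ends at the first power of two that is at
least $5\Lambda n$.

A \emph{run} of scale $h$ is Nesterov's accelerated method~\cite{nesterov} with noise
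$\sigma_h:=hM\sqrt R$. Starting from $u_0=z_0=0$, for $i=1,\dots,R$,
\begin{equation}
\label{eq:run}
\begin{aligned}
x_i&=\frac{u_{i-1}+\tau z_{i-1}}{1+\tau},
&\qquad y_i&=\nabla f_{A_i}(x_i)+\sigma_h(\xi_i+\zeta_i),\\
u_i&=x_i-y_i/L,
& z_i&=(1-\tau)z_{i-1}+\tau x_i-\tau y_i/m.
\end{aligned}
\end{equation}
Here $A_i$ is the dataset retained when the step is taken, and $\xi_i,\zeta_i$ are
independent standard Gaussian vectors on the first $p$ coordinates. The run stores
$(y_i,\xi_i)$ and discards $\zeta_i$. Its output is $u_R$ if $\norm{u_R}\le2nM/m$, and $0$
otherwise.

A run \emph{tolerates} request $r$ if $\eps_rh\ge5\Lambda g_r$, and is then left unchanged.
Otherwise $G_r$ is \emph{removed} from it as follows. Over the steps taken so far, compute
\begin{equation}
\label{eq:removal}
v_i:=\sum_{d\in G_r}\nabla\ell(x_i,d),\qquad
\xi_i':=\xi_i+v_i/\sigma_h,\qquad
Z:=\frac12\sum_i\bigl(\norm{\xi_i}^2-\norm{\xi_i'}^2\bigr).
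\end{equation}
Let $\lambda_{h,r}:=\frac12(g_r/h)^2+(g_r/h)\sqrt{2\Lambda}$. With probability
$\min\{1,e^{Z-\lambda_{h,r}}\}$, the run survives and each $\xi_i$ is overwritten by
$\xi_i'$. Otherwise the run is erased.

A \emph{generation} consists of $\Lambda$ independent runs at each scale. Its
$T:=\Lambda|\Hs|R=O(\Lambda^3\sqrt\kappa)$ steps are taken in a fixed order, and the slots
of erased runs stay idle. Algorithm~\ref{alg:lasu} serves requests from one generation
while it builds the next.

\begin{algorithm}[t]
\caption{LaSU with window $w$}
\label{alg:lasu}
\begin{algorithmic}[1]
\STATE $W\gets\lceil w/2\rceil$; build a complete generation on $D$ and call it \emph{current}
\FOR{each request $r$, with size $g_r$ and level $\eps_r$}
\STATE remove $G_r$ by~\eqref{eq:removal} from each surviving run that does not tolerate $r$; erase $G_r$
\STATE if there is no \emph{pending} generation, create an empty one
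\STATE take the next $\lceil T/W\rceil$ steps of the pending generation (or those that remain), on $D_r$
\STATE if $W$ divides $r$, erase the current generation and make the pending one current
\STATE release the output of the first surviving current run of smallest scale ($0$ if there is none)
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each request costs $\lceil T/W\rceil$ steps in the worst case. Unlike CoSU, LaSU stores
$O(T)$ vectors and reads the deleted records one last time. This reading takes at most
$2Tg_r$ single-record gradients, which is no more than one full-batch step when
$g_r\le n/(2T)$.

\section{Theoretical Guarantees}
\label{sec:theory}

Assumptions~\ref{ass:objective}--\ref{ass:oracle} hold throughout this section. We first
state the certificate. It applies to sets of requests that the pipeline is never told about.

\begin{theorem}[Certificate for LaSU]
\label{thm:certificate}
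Let $S\subseteq\{1,\dots,r\}$ and $\eps_S:=\sum_{s\in S\cap I_r}\eps_s$. If $\eps_S\le1$, then
\[
\Sigma_r\simeq_{\eps_S,\delta}\Sigma_r^{\langle S\rangle}.
\]
The same holds jointly for all states and releases from time $r$ on.
\end{theorem}

Taking $S=\{r\}$ gives the counterfactual certificate of~\cite{cosu}. Requests that have
left the window contribute nothing to $\eps_S$. The proof, in
Appendix~\ref{app:certificate}, uses neither convexity nor smoothness.

\begin{theorem}[Utility guarantee for LaSU]
\label{thm:utility}
For every $w\ge1$, LaSU takes $O(1+\Lambda^3\sqrt\kappa/w)$ steps per request. For every
schedule and every $r\ge1$,
\[
\mathcal E_r\le C_1\frac{M^2}{m}\bigl(V_r^2+\Lambda^3p\,H_r^2\bigr),
\]
where $C_1$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:utility}. Compared with the risk bound for CoSU
\cite[Theorem~2]{cosu}, and up to logarithms, the ratio $g_r/\eps_r$ is replaced by the
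index, a request is forgotten after $\sqrt\kappa/K$ requests instead of $\kappa/K$, and the
prefactor is smaller by a factor $\kappa$.

We now turn to the lower bound. For a time $r$, let
\[
N_r:=T+rK,\qquad q:=\lceil16\log(16N_r)\rceil,\qquad
B:=\min\Bigl\{\Bigl\lfloor\frac pq\Bigr\rfloor,\ \Bigl\lfloor\frac{\bar p}{q+16wK}\Bigr\rfloor\Bigr\}.
\]

\begin{theorem}[Lower bound for every pipeline and every schedule]
\label{thm:lower}
Fix a schedule, a time $r$, and positive integers $T,K,w$ such that
\begin{equation}
\label{eq:conditions}
wK\le\frac{\sqrt\kappa}{64},\qquad B\ge1,\qquad
n\ge34\,pN_r\sum_{s\le r}g_s,\qquad \delta\le\frac1{2000\,r}.
\end{equation}
Consider any randomized pipeline with budgets $T$ and $K$ that protects each $\{s\}$,
$s\in I_r$, at time $r$ and level $(\eps_s,\delta)$. Then, for some objective, dataset and
groups of the prescribed sizes,
\[
\mathcal E_r\ge c_1\frac{M^2}{m}\bigl(V_r^2+B\,H_r^2\bigr),
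\]
where $c_1>0$ is a universal constant. When $\bar p=p$, one can take
$\Omega=\frac m2\norm\cdot^2$.
\end{theorem}

The pipeline may have unlimited hidden memory, keep the deleted records, and know the
whole schedule in advance. The number $N_r$ of steps it has taken may far exceed the
dimension. Some condition relating $n$ to $N_r$ is needed: with enough steps per record,
the answer to every possible first single-record request could be precomputed.

\begin{corollary}[Optimality at every release]
\label{cor:optimal}
Let~\eqref{eq:conditions} hold with $w=\lfloor\sqrt\kappa/(64K)\rfloor$, and let
$\bar p\ge2p\sqrt\kappa$. With $O(\Lambda^3K)$ steps per request, the risk of LaSU at time
$r$ is at most $O(\Lambda^4)$ times the worst-case risk at time $r$ of any pipeline covered
by Theorem~\ref{thm:lower}.
\end{corollary}

The competitor may be tailored to the schedule and to the time $r$, while LaSU is a single
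online algorithm. Up to logarithms, nothing is therefore gained from hidden state or from
knowing sizes and levels in advance. We finally specialize to identical requests.

\begin{corollary}[Price of collusion]
\label{cor:collusion}
In the setting of Corollary~\ref{cor:optimal}, let all requests have size $g$, let
$r\ge w$ and $\eps\in(0,1]$, and let $T$ be at least the training budget of LaSU. Among
pipelines with $K$ steps per request that protect every set of at most $k$ requests at
level $(\eps,\delta)$, the optimal worst-case risk at time $r$ is, up to powers of $\Lambda$,
\[
\frac{g^2M^2}{m}\Bigl(\frac{\kappa}{K^2}
+p\,\min\Bigl\{\frac k\eps,\ \frac{\sqrt\kappa}{K}\Bigr\}^2\Bigr).
\]
Under the cumulative-deletion reference, it is the same expression with $k=\infty$.
\end{corollary}

Up to logarithms, the counterfactual reference thus divides the optimal noise by
$\max\{1,\eps\sqrt\kappa/K\}$, a factor that does not grow with $r$.

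When $\bar p=p$, apply the lower bound with $w=k$ to the last $k$ requests
(Proposition~\ref{prop:core}(b)). Protecting coalitions of $k\le\sqrt\kappa/(64K)$ requests
then forces a risk of order at least
\[
\frac{g^2M^2}{m}\cdot\frac{p\,k^2}{q+kK}.
\]
For constant $K$ and $\eps$ and for $p\ge\kappa$, this is tight up to logarithms at $k=1$.
It also shows that the optimal risk grows at least linearly in $k$, again up to logarithms.
Theorem~\ref{thm:lower} and both corollaries are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

With a fixed budget per request, the cost of certified deletion is governed by the index
of the recent requests. A few strict requests cost no more than their total size, whereas
protection against unknown coalitions has a price that no first-order method avoids. Our
results are theoretical. The logarithmic overheads are large, and we do not claim that
LaSU improves on CoSU at small condition numbers. The main question left open is the
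factor $wK$ between our bounds when $\bar p=p$. Requests that depend on earlier releases
are also outside our analysis.

\clearpage
\appendix

\section{Privacy preliminaries}
\label{app:preliminaries}

We use the following standard facts. The first three follow from the definition of
$\simeq_{\eps,\delta}$. The fourth concerns Gaussian DP (GDP)~\cite{dong}; its conversion
is Lemma~1 of~\cite{cosu}.
\begin{itemize}
\item[(P1)] \emph{Post-processing.} A common Markov kernel preserves
$\simeq_{\eps,\delta}$ and does not increase total variation.
\item[(P2)] \emph{Chaining.} If $X_{i-1}\simeq_{\eps_i,\delta}X_i$ for $1\le i\le j$, then
$X_0\simeq_{\eps,\,je^\eps\delta}X_j$ with $\eps=\sum_i\eps_i$.
\item[(P3)] \emph{Perturbation.} If $X\simeq_{\eps,\delta}Y$, and $X',Y'$ are within total
variation $\beta$ of $X,Y$, then $X'\simeq_{\eps,\,\delta+(1+e^\eps)\beta}Y'$.
\item[(P4)] \emph{Gaussian noise.} Adding $\mathcal N(0,\sigma^2I)$ to a quantity of
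sensitivity $a$ is $(a/\sigma)$-GDP. The adaptive composition of $\mu_i$-GDP mechanisms is
$(\sum_i\mu_i^2)^{1/2}$-GDP. A $\mu$-GDP pair is
$(\mu^2/2+\mu\sqrt{2\Lambda},\,e^{-\Lambda})$-indistinguishable.
\end{itemize}
Since $|\Hs|=O(\Lambda)$, we can fix $C_0$ so that
\begin{equation}
\label{eq:beta}
\beta:=2n\Lambda|\Hs|e^{-\Lambda}+2^{-\Lambda}\le\frac{\delta}{5\kappa n^2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:certificate}}
\label{app:certificate}

For a deterministic sequence $A=(A_1,\dots,A_j)$ of subsets of $D$, with $j\le R$, let
$Q_h(A)$ be the law of $(y_i,\xi_i)_{i\le j}$ under~\eqref{eq:run}. The point $x_i$ is a
function of $y_1,\dots,y_{i-1}$. The last $\bar p-p$ coordinates of $y_i$ are those of
$\nabla\Omega(x_i)$, whatever $A$ is. In this appendix we therefore identify $y_i$ and the
gradients with their first $p$ coordinates.

\begin{lemma}[Removal]
\label{lem:removal}
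Suppose that $G_r\subseteq A_i$ for all $i$, and apply~\eqref{eq:removal} to a run of law
$Q_h(A)$. The outcome is within total variation $e^{-\Lambda}$ of the following: the run
survives with probability $e^{-\lambda_{h,r}}$, and then has law $Q_h(A')$, where
$A_i':=A_i\setminus G_r$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_h$ and $\lambda=\lambda_{h,r}$, and let $\phi$ be the standard Gaussian
density on $\R^p$. The density of $Q_h(A)$ is
\[
\prod_i\sigma^{-p}\,\phi(\xi_i)\,
\phi\Bigl(\frac{y_i-\nabla f_{A_i}(x_i)}{\sigma}-\xi_i\Bigr).
\]
The $v_i$ depend only on $y$, so the map $(y,\xi)\mapsto(y,\xi')$ preserves Lebesgue
measure. The argument of the last factor equals $(y_i-\nabla f_{A_i'}(x_i))/\sigma-\xi_i'$.
Hence $(y,\xi')$ has density $\prod_i\phi(\xi_i)/\phi(\xi_i')=e^{-Z}$ with respect to
$Q_h(A')$. On the event of survival, its density is
\[
e^{-Z}\min\{1,e^{Z-\lambda}\}=\min\{e^{-Z},e^{-\lambda}\}.
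\]
This is at most $e^{-\lambda}$, with equality unless $Z>\lambda$. The total variation in
the statement is therefore at most the probability of $Z>\lambda$ under $Q_h(A')$.

Under that law, $\xi_i'$ is standard Gaussian given the past, $v_i$ is determined by the
past, and
\[
Z=-\sum_i\frac{\ip{\xi_i'}{v_i}}{\sigma}+\sum_i\frac{\norm{v_i}^2}{2\sigma^2},
\qquad
\sum_i\frac{\norm{v_i}^2}{\sigma^2}\le b^2,\quad b:=\frac{g_r}h .
\]
By successive conditioning, the first term has moment generating function at most
$t\mapsto e^{t^2b^2/2}$. It exceeds $b\sqrt{2\Lambda}$ with probability at most
$e^{-\Lambda}$, and $\lambda=b^2/2+b\sqrt{2\Lambda}$.
\end{proof}

Say that a generation is \emph{exposed} to the requests that arrive after its creation.
The initial generation is erased at time $W$. For $i\ge1$, the $i$-th later generation is
created after the deletion of request $(i-1)W+1$ and erased at time $(i+1)W$. Since
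$2W-1\le w$, the generations present in $\Sigma_r$ have been exposed only to requests in $I_r$.

Define the \emph{ideal state} at time $r$ as follows. Its runs are independent. A run of
scale $h$ survives with probability $\exp(-\sum_s\lambda_{h,s})$, where $s$ ranges over the
requests to which it was exposed and which it does not tolerate. Given survival, it has law
$Q_h(A)$, where
\begin{equation}
\label{eq:ideal}
A_i=D_r\cup\bigcup\{G_s:\ s\le r\text{ is tolerated and arrived after step }i\}.
\end{equation}

\begin{lemma}[Ideal state]
\label{lem:ideal}
The state $\Sigma_r$ is within total variation $2n\Lambda|\Hs|e^{-\Lambda}$ of the ideal state.
\end{lemma}

\begin{proof}
The timetable is fixed and each run has its own randomness, so the actual runs are
independent. Follow one run from its creation. A new step on the retained dataset maps its
ideal law to the next ideal law, and so does a tolerated request. By
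Lemma~\ref{lem:removal} and (P1), any other request adds at most $e^{-\Lambda}$ to its
distance from the ideal law. There are at most $n$ requests and $2\Lambda|\Hs|$ runs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
We compare the ideal states with and without the content of $S$. Their survival
probabilities are equal, because they depend only on the schedule. Let $S_h$ be the set of
requests in $S\cap I_r$ that are tolerated at scale $h$. By~\eqref{eq:ideal}, the gradient
maps of a surviving run differ between the two cases by at most $M\sum_{s\in S_h}g_s$.
Each of its at most $R$ steps outputs an independent $\xi_i$, and then $y_i$ with the fresh
noise $\sigma_h\zeta_i$. By (P4), the run is $(\sum_{s\in S_h}g_s/h)$-GDP.

There are at most $2\Lambda$ runs per scale. By (P4) and Minkowski's inequality, the ideal
states are $\mu$-GDP with
\[
\mu\le\sqrt{2\Lambda}\sum_{s\in S\cap I_r}
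\Bigl(\sum_{h\in\Hs:\ \eps_sh\ge5\Lambda g_s}\frac{g_s^2}{h^2}\Bigr)^{1/2}
\le\sqrt{2\Lambda}\,\sqrt{\frac43}\,\frac{\eps_S}{5\Lambda}
\le\frac{\eps_S}{3\sqrt\Lambda}.
\]
Since $\eps_S\le1$, they are $(\eps_S,e^{-\Lambda})$-indistinguishable.
Lemma~\ref{lem:ideal} and (P3) give the level $(\eps_S,5\beta)$ for the actual states, and
$5\beta\le\delta$. Later updates use only the state and the records of $D_r$, which are the
same in both cases. The last claim follows from (P1).
\end{proof}

\section{Proof of Theorem~\ref{thm:utility}}
\label{app:utility}

For an objective $f$ with minimizer $\theta^\star$, we use the usual potential
\[
\Phi_f(u,z):=f(u)-f(\theta^\star)+\frac m2\norm{z-\theta^\star}^2 .
\]

\begin{lemma}[One noisy step]
\label{lem:step}
If step $i$ of~\eqref{eq:run} is taken on $f$, then
$\E\Phi_f(u_i,z_i)\le(1-\tau)\,\E\Phi_f(u_{i-1},z_{i-1})+2p\sigma_h^2/L$.
\end{lemma}

\begin{proof}
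This is the standard argument. Drop the indices, and let $(u^+,z^+)$ be the update without
noise. Put $\gamma:=\nabla f(x)$ and $\bar z:=(1-\tau)z+\tau x$. Smoothness and
$\tau^2/m=1/L$ give
\[
f(u^+)\le f(x)-\frac{\norm\gamma^2}{2L},\qquad
\frac m2\norm{z^+-\theta^\star}^2
=\frac m2\norm{\bar z-\theta^\star}^2-\tau\ip\gamma{\bar z-\theta^\star}+\frac{\norm\gamma^2}{2L}.
\]
Since $\tau(z-x)=x-u$, we have $\tau(\bar z-\theta^\star)=\tau(x-\theta^\star)+(1-\tau)(x-u)$.
By convexity of the squared norm,
\begin{align*}
\Phi_f(u^+,z^+)\le{}&\tau\Bigl[f(x)+\ip\gamma{\theta^\star-x}
+\frac m2\norm{x-\theta^\star}^2-f(\theta^\star)\Bigr]\\
&+(1-\tau)\Bigl[f(x)+\ip\gamma{u-x}-f(\theta^\star)+\frac m2\norm{z-\theta^\star}^2\Bigr].
\end{align*}
The first bracket is nonpositive and the second is at most $\Phi_f(u,z)$. The noise is
centered, with second moment $2p\sigma_h^2$. It adds at most $p\sigma_h^2/L$ in expectation
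to each of the two terms of $\Phi_f$.
\end{proof}

\begin{lemma}[Change of objective]
\label{lem:change}
If $f'$ is obtained from $f$ by deleting $g$ records, then
$\sqrt{\Phi_{f'}}\le\sqrt{\Phi_f}+2gM/\sqrt m$.
\end{lemma}

\begin{proof}
Let $a:=gM$, and let $\theta'$ minimize $f'$. The function $f-f'$ is $a$-Lipschitz, so
$\norm{\theta'-\theta^\star}\le a/m$. Therefore
\begin{align*}
f'(u)-f'(\theta')&\le f(u)-f(\theta^\star)+a\norm{u-\theta^\star}+a^2/m,\\
\tfrac m2\norm{z-\theta'}^2&\le\tfrac m2\norm{z-\theta^\star}^2+a\norm{z-\theta^\star}+a^2/(2m).
\end{align*}
Strong convexity gives $\norm{u-\theta^\star}+\norm{z-\theta^\star}\le2\sqrt{\Phi_f/m}$.
Adding the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
The number of steps is $\lceil T/W\rceil$. For the risk, we first work in the ideal state.

\paragraph{Risk of one run}
A surviving current run has law $Q_h(A)$, with $A_1\supseteq\dots\supseteq A_R\supseteq D_r$
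and $|A_1\setminus D_r|\le V_r$. Since $\norm{\nabla f_A(0)}\le nM$ for every subset $A$,
every minimizer has norm at most $nM/m$, and the point $0$ has excess risk at most
$n^2M^2/(2m)$. The initial potential is thus at most $n^2M^2/m$. Let
\[
a_\infty^2:=\frac{2p\sigma_h^2}{\tau L}=\frac{2ph^2M^2R\tau}{m}\le\frac{4\Lambda ph^2M^2}{m}.
\]
By Lemma~\ref{lem:step}, a step maps $a=\sqrt{\E\Phi}$ to at most
$\sqrt{(1-\tau)a^2+\tau a_\infty^2}$. This function of $a$ is increasing, is
$\sqrt{1-\tau}$-Lipschitz, and fixes $a_\infty$. By Lemma~\ref{lem:change} and Minkowski's
inequality, deleting $g$ records increases $a$ by at most $2gM/\sqrt m$. By induction,
\[
\sqrt{\E\Phi_{f_r}(u_R,z_R)}\le a_\infty+e^{-\Lambda/2}\frac{nM}{\sqrt m}+\frac{2V_rM}{\sqrt m}.
\]
If $\norm{u_R}>2nM/m$, the excess risk of $u_R$ is at least $n^2M^2/(2m)$, so replacing it
by $0$ does not increase the risk. As $V_r\ge1$, the output of the run has expected excess
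risk $O\bigl((M^2/m)(V_r^2+\Lambda ph^2)\bigr)$.

\paragraph{Scale of the released run}
Let $h^\star$ be the smallest scale that is at least $5\Lambda H_r$. It exists and is at
most $10\Lambda H_r$, because $1\le H_r\le n$. A request $s\in I_r$ that is not tolerated at
this scale satisfies $g_s>\eps_sH_r$. By the definition of the index, these requests have
total size at most $H_r$. Summing over them,
\[
\sum_s\lambda_{h^\star,s}\le\frac1{50\Lambda^2}+\frac{\sqrt{2\Lambda}}{5\Lambda}<\log2 .
\]
Hence some current run of scale $h^\star$ survives, except with probability $2^{-\Lambda}$.
The choice of the released run depends only on which runs survive. Given this choice, the
run still has its law $Q_h(A)$, and $h\le h^\star$ outside the exceptional event.

\paragraph{Return to the actual state}
Every release has norm at most $2nM/m$, hence excess risk at most $\frac92\kappa n^2M^2/m$.
By Lemma~\ref{lem:ideal} and~\eqref{eq:beta}, the exceptional event and the distance to the
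ideal state together add at most $M^2/m$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollaries~\ref{cor:optimal} and~\ref{cor:collusion}}
\label{app:lower}

The main step is a bound for one set of recent requests.

\begin{proposition}[Lower bound for one coalition]
\label{prop:core}
Let~\eqref{eq:conditions} hold. Fix a pipeline with budgets $T$ and $K$ and a nonempty set
$S\subseteq I_r$, and let $g:=\sum_{s\in S}g_s$.
\begin{enumerate}
\item[(a)] On some instance, $\mathcal E_r\ge2^{-13}g^2M^2/m$.
\item[(b)] Suppose that replacing the groups of $S$ by null records always gives an
$(\eps,1/16)$-indistinguishable release at time $r$. Then, on some instance,
$\mathcal E_r\ge2^{-13}e^{-\eps}B\,g^2M^2/m$.
\end{enumerate}
\end{proposition}

\subsection{The hard instances}

Notation in this appendix is independent of~\eqref{eq:run}. Set
\[
K':=wK,\qquad J:=16K',\qquad C:=16N_r,\qquad \nu^2:=J/128,\qquad \Delta:=gM/m .
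\]
Choose unit vectors $x_1,\dots,x_C\in\R^q$ with pairwise inner products at most $1/2$.
Random normalized sign vectors do this with positive probability, by Hoeffding's inequality
and $\binom C2e^{-q/8}<1$. For $c\ne c'$, we have $\norm{x_c+x_{c'}}\le\sqrt3<7/4$.
Consequently,
\begin{equation}
\label{eq:gate}
\text{for each }y\in\R^q,\text{ at most one }c\text{ satisfies }\ip{x_c}y>\tfrac78\norm y .
\end{equation}

\paragraph{Objective}
Select $B$ disjoint blocks of coordinates. Block $a$ has $q$ coordinates among the first
$p$, called its $y$-part, and $J$ further coordinates, called its $z$-part. The definition
of $B$ leaves room for this. For $a\le B$, $c\le C$ and $j\le J$, draw independently a
uniform sign $\chi_{acj}$ and an offset $o_{acj}$ uniform on $[1/256,1/128]$. Define the
affine \emph{pieces} $\psi_{acj}$ and the convex functions $F_a$ by
\begin{align*}
\psi_{acj}(y,z)&:=\tfrac12\ip{x_c}y+\nu\chi_{acj}z_j-o_{acj},\\
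F_a(y,z)&:=\max\Bigl\{\tfrac7{16}\norm y+\nu\norm z_\infty,\ \max_{c,j}\psi_{acj}(y,z)\Bigr\}.
\end{align*}
We call the first term of the maximum the \emph{wall}. The wall and the pieces are
$\rho$-Lipschitz, where $\rho^2:=\frac14+\nu^2\le K'/2$. The Moreau envelope
\[
\tilde F_a(u):=\min_v\Bigl\{F_a(v)+\frac\kappa2\norm{v-u}^2\Bigr\}
\]
is convex, $\kappa$-smooth and $\rho$-Lipschitz, and is minimized at $0$. Writing
$\theta^{(a)}$ for block $a$ of $\theta$, let
\[
\Omega(\theta):=\frac m2\norm\theta^2
+m\Bigl(1-\frac1\kappa\Bigr)\Delta^2\sum_{a\le B}\tilde F_a\bigl(\theta^{(a)}/\Delta\bigr).
\]
This function is $m$-strongly convex and $L$-smooth, and is minimized at $0$. Its second
term is $gM\sqrt{BK'}$-Lipschitz. When $\bar p=p$, that term can be divided equally among
$pg$ records that are never deleted, which leaves the ridge regularizer alone.

\paragraph{Datasets}
A record of type $(a,c,\pm)$ has the linear loss $\pm M\ip{x_c}{\cdot}$ on the $y$-part of
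block $a$. Draw $c_1,\dots,c_B$ independently and uniformly in $\{1,\dots,C\}$. The
\emph{core} contains $g$ records of every type, except for the $B$ types $(a,c_a,+)$. We add
$g$ \emph{target} records, which are deleted by the requests in $S$. There are $B+1$ worlds:
\begin{itemize}
\item in world $0$, the target records are null;
\item in world $a\ge1$, they have type $(a,c_a,+)$.
\end{itemize}
The core and target records are placed in a uniformly random order, the same in all worlds.
The other requests delete null records at fixed positions, and further null records bring
the size to $n$. By~\eqref{eq:conditions}, $n$ is large enough. Every world satisfies
Assumption~\ref{ass:objective}, and all worlds have the same retained objective $f_r$.

\begin{lemma}[The minimizer encodes the signs]
\label{lem:minimizer}
Coordinate $j$ of the $z$-part of block $a$ of $\theta_r^\star$ has sign $-\chi_{ac_aj}$,
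and its square is at least $\Delta^2/(1024J)$.
\end{lemma}

\begin{proof}
Fix $a$, write $c=c_a$, and drop $a$ and $c$ from the signs and offsets. Let $b:=(x_c,0)$
and $u:=\theta^{(a)}/\Delta$. In this block, the linear losses of the core cancel except for
those of type $(a,c,-)$. Up to an additive constant, the block objective is $m\Delta^2$ times
\[
\min_v\Bigl\{\frac12\norm{u-b}^2+\Bigl(1-\frac1\kappa\Bigr)F_a(v)+\frac{\kappa-1}2\norm{v-u}^2\Bigr\}.
\]
Minimizing over $u$ first shows that $u^\star=b/\kappa+(1-1/\kappa)v^\star$, where $v^\star$
minimizes $F_a(v)+\frac12\norm{v-b}^2$.

Let $\bar o$ be the mean of $o_1,\dots,o_J$, and let $\pi_j:=1/J+(\bar o-o_j)/\nu^2$. These
weights sum to one and lie in $[1/(2J),3/(2J)]$. We claim that
\[
v^\star=\bigl(x_c/2,\ (-\nu\chi_j\pi_j)_{j\le J}\bigr).
\]
At this point, all $J$ pieces of index $c$ take the same value
$\frac14-\frac1{128}-\bar o\ge\frac{60}{256}$. The wall is at most
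$\frac7{32}+\frac3{256}=\frac{59}{256}$. The pieces of any other index $c'$ lie below the
wall, since $\ip{x_{c'}}{x_c}\le\frac12$. Hence $b-v^\star=\sum_j\pi_j\nabla\psi_{acj}$ is a
subgradient of $F_a$ at this point, which proves the claim. Finally,
$(1-1/\kappa)^2\nu^2\pi_j^2\ge(1-1/\kappa)^2/(512J)\ge1/(1024J)$, as $\kappa\ge64^2$.
\end{proof}

\subsection{The affected block cannot be re-optimized}

Let $E_{aj}$ be the event that $\chi_{ac_aj}$ times coordinate $j$ of the $z$-part of block
$a$ of $\theta_r$ is nonnegative. Let $\Pr_a$ denote probability in world $a$, over both the
instance and the pipeline.

\begin{lemma}[Most signs stay hidden]
\label{lem:hidden}
For every $a\ge1$, $\frac1J\sum_{j\le J}\Pr_a(E_{aj})\ge\frac5{16}$.
\end{lemma}

\begin{proof}
We work in world $a$. Fix $j$, let $\psi:=\psi_{ac_aj}$, and let $F^-$ be $F_a$ without this
piece. The \emph{modified execution} uses $F^-$ in place of $F_a$, with all other inputs and
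all internal randomness unchanged. It is independent of $\chi_{ac_aj}$ and $o_{ac_aj}$. Its
release therefore satisfies the inequality defining $E_{aj}$ with probability at least
$1/2$. We bound the probability that it differs from the actual execution.

Let $\omega:=K'/\kappa$, so that $2\rho^2/\kappa\le\omega<1/256$. Identify a query $\theta$
with $u=\theta^{(a)}/\Delta$, and call it \emph{close} if $\psi(u)\ge F^-(u)-\omega$.
Suppose that $u$ is not close. The point $v$ that attains the envelope of $F^-$ at $u$
satisfies $\norm{v-u}\le\rho/\kappa$, so $\psi(v)\le F^-(v)$. Since $F_a\ge F^-$, the same
$v$ attains the envelope of $F_a$. The two envelopes then have the same value and the same
gradient $\kappa(u-v)$ at $u$.

The two executions thus make the same queries up to and including the first close one, and
they have the same release if there is none. Call a query \emph{early} if it precedes the
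first request of $S$, and \emph{late} otherwise. Up to time $r$, there are at most $N_r$
early queries and at most $K'$ late ones. There are three cases for the first close query
$u=(y,z)$.

\emph{Case 1: it is early.} The function $F^-$ is at least the wall, and
$o_{ac_aj}>\omega$. Closeness therefore implies $\ip{x_{c_a}}y>\frac78\norm y$. In world
$a$, the dataset contains $g$ records of every type of block $a$, in random order. The
ordered dataset and the functions $F_1,\dots,F_B$ are thus jointly independent of $c_a$, and
so are the early queries of the actual execution. By~\eqref{eq:gate}, this case has
probability at most $N_r/C=1/16$.

\emph{Case 2: it is late and $\psi(u)>F^-(u)$.} Then $\psi$ is the unique maximal piece of
$F_a$ at a late query of the actual execution. That execution does not depend on $j$, and
each query has at most one such piece. Summed over $j$, the probabilities of this case are
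at most $K'$. Their average is at most $K'/J=1/16$.

\emph{Case 3: it is late and $\psi(u)-F^-(u)\in[-\omega,0]$.} Condition on all the
randomness except $o_{ac_aj}$. This fixes the late queries of the modified execution. Each
of them puts $\psi-F^-$ in this range only for an interval of offsets of length $\omega$.
This case has probability at most $256K'\omega=256K'^2/\kappa\le1/16$.

On average over $j$, the two releases differ with probability at most $3/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
By strong convexity and Lemma~\ref{lem:minimizer}, in every world,
\begin{equation}
\label{eq:count}
f_r(\theta_r)-f_r(\theta_r^\star)\ge\frac{m\Delta^2}{2^{11}}
\sum_{a\le B}\frac1J\sum_{j\le J}\mathbf 1_{E_{aj}},
\qquad m\Delta^2=\frac{g^2M^2}m .
\end{equation}
Taking expectations in world $1$ and using Lemma~\ref{lem:hidden} gives (a) on average over
the instances, hence for one of them.

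For (b), fix the signs, the offsets, the $c_a$ and the order of the records. Each $E_{aj}$
is then a fixed set of releases, and world $0$ is world $a$ with the groups of $S$ replaced
by null records. Applying indistinguishability and then averaging gives
$\Pr_0(E_{aj})\ge e^{-\eps}(\Pr_a(E_{aj})-1/16)$. By Lemma~\ref{lem:hidden},
\[
\frac1J\sum_{j\le J}\Pr\nolimits_0(E_{aj})\ge\frac{e^{-\eps}}4\qquad\text{for every }a\le B .
\]
Taking expectations of~\eqref{eq:count} in world $0$ proves (b).
\end{proof}

\subsection{From coalitions to the index}

\begin{lemma}[A large coalition with a small total level]
\label{lem:index}
There is a set $S\subseteq I_r$ with $\sum_{s\in S}g_s\ge H_r$ and $\sum_{s\in S}\eps_s\le2$.
\end{lemma}

\begin{proof}
For $h<H_r$, the requests of $I_r$ with $g_s>\eps_sh$ have total size greater than $h$.
Letting $h$ increase to $H_r$ shows that those with $g_s\ge\eps_sH_r$ have total size at
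least $H_r$. Add them to $S$ one at a time until the size reaches $H_r$. All but the last
have total size below $H_r$, hence total level below $1$. The last has level at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S$ from Lemma~\ref{lem:index}, and replace its groups by null records one at a time.
The releases before and after the replacement of $G_s$ are both
$(\eps_s,\delta)$-indistinguishable from the same reference. By (P2), the first and last
releases are $(4,2re^4\delta)$-indistinguishable, and $2re^4\delta\le1/16$.
Proposition~\ref{prop:core}(b) gives the term $BH_r^2$. Part (a), applied to $I_r$, gives the
term $V_r^2$. The larger of the two bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
We have $q+16wK\le2q\sqrt\kappa$, so $B=\lfloor p/q\rfloor\ge p/(2q)$. Also $q=O(\Lambda)$,
because $N_r\le n$, and $\sqrt\kappa/w\le128K$. It remains to compare
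Theorems~\ref{thm:utility} and~\ref{thm:lower} for the same $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collusion}]
For the lower bound, let $S$ consist of the last $\min\{k\lfloor1/\eps\rfloor,w\}$ requests.
Split it into at most $\lfloor1/\eps\rfloor$ sets of at most $k$ requests, and replace these
sets by null records one at a time. By (P2), Proposition~\ref{prop:core}(b) applies with
level $2$, and gives the second term. Part (a), applied to $I_r$, gives the first. A
pipeline certified against retraining protects every set, so this also covers $k=\infty$.

For the upper bound, run LaSU with levels $\eps/k$ and a window
$w^+=O(\Lambda^3\sqrt\kappa/K)$ that fits the budget $K$. Theorem~\ref{thm:certificate}
protects every set of at most $k$ requests. Theorem~\ref{thm:utility} applies with
$V_r\le gw^+$ and $H_r\le g\min\{k/\eps,w^+\}$.

For the cumulative-deletion reference, set all levels to $0$ and keep only the smallest
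scale $h\ge5\Lambda\min\{gw^+,n\}$. The learning algorithm releases the output of one run at
this scale. No request is tolerated, so~\eqref{eq:ideal} gives $A_i=D_r$ for every $i$. By
Lemma~\ref{lem:ideal} and the survival bound in Appendix~\ref{app:utility}, $\theta_r$ is
within total variation $\beta\le\delta$ of the output of a fresh run on $D_r$. Its risk is
bounded as in that appendix.
\end{proof}

\end{document}
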